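# Strong Convergence in Fictitious Play without Synchronization: Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the strongly convergent variant of fictitious play (FP) due to Swenson, Kar and Xavier, each player best responds with a vanishing probability and otherwise samples from her empirical distribution. Existing guarantees require the players to make asymptotically equal numbers of best responses. We replace this requirement by a condition that each player can meet alone: her probability is nonincreasing and decays no faster than $t^{-r}$ between any two rounds. Period-by-period strategies then converge to the set of Nash equilibria for every $r<1$ in potential and zero-sum games, and for $r\le 2/3$ in generic $2\times m$ games. If the decay bound holds only up to a constant factor, convergence in all zero-sum games holds for $r<1/2$. The probabilities may depend on the history of play, and in this class the thresholds $1/2$ and $2/3$ are exact, endpoints included.**

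***Index Terms*—Fictitious Play, Asynchronous Learning, Mixed Equilibria, Heterogeneous Rates**

## I. Introduction

A learning process can approach a mixed equilibrium in two senses. It converges *weakly* if empirical frequencies approach the equilibrium set, and *strongly* if the strategies used in individual rounds do. Classical fictitious play (FP) uses pure actions, so in general only weak convergence can be expected of it.

Swenson, Kar and Xavier [1] obtained strong convergence by letting player $i$ best respond in round $t$ only with probability $\rho_i(t)$. In the other rounds she samples from the distribution of her earlier best responses. We call $\rho_i$ her *schedule*. Their main theorem covers zero-sum, potential and generic $2\times m$ games when all players use the same schedule $t^{-r}$, with $0<r<1/2$. In [2] they extended it to all vanishing, nonsummable, possibly history-dependent schedules satisfying

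$$\frac{\sum_{k\le t}\rho_i(k)}{\sum_{k\le t}\rho_j(k)}\to1\quad\text{for all players } i,j. \tag{1}$$

Condition (1) requires even opponents in a zero-sum game to match each other's pace.

This paper determines what can be guaranteed without such an agreement. Say that a positive sequence $\rho$ has *order $r$* if, for some $c\in(0,1]$,

$$c\,(s/t)^r\le \rho(t)/\rho(s)\le 1\qquad\text{for all } s\le t. \tag{2}$$

Say that it is *gradual* of order $r$ if this holds with $c=1$. Suppose each player separately chooses a vanishing schedule of order $r\in(0,1)$. Our results show exactly when the unmodified algorithm is guaranteed to converge strongly.

| Class of games | Gradual schedules | All schedules of order $r$ |
|---|---|---|
| Potential | every $r$ | every $r$ |
| Two-player zero-sum | every $r$ | if and only if $r<1/2$ |
| Generic $2\times m$ | if and only if $r\le 2/3$ | no $r$ |

We also find the exact regions when the players' orders differ. The results of [1] and [2] on this algorithm follow as special cases.

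The difficulty is that the relative speed of the players may oscillate forever. Such oscillation can sustain the cycles of FP, which averaging would otherwise damp. The proofs compare these two effects using Lyapunov functions with time-varying weights.

Related research obtains strong convergence by smoothing best responses [4], [5]. Asynchronous FP is studied in [3] under a synchronization condition. In zero-sum games, [6] and [7] allow unequal step sizes whose ratio has a positive limit, and [6] leaves the relaxation of that assumption to future work. Ghosh [8] treats continuous best-response dynamics with unequal constant speeds, and observes that taking turns can destroy convergence. The analyses of $2\times m$ games in [9] and [10] use a common step size.

Several of our tools are borrowed. Passing to limit paths, and using Lyapunov functions with few critical values, follows stochastic approximation theory [13], [14]. The potential game case is a short application of this method and an estimate from [12]. The zero-sum proof starts from the envelope computation of [15], [16], which [6] used with constant weights. The main contributions are the zero-sum and $2\times m$ results for fluctuating speeds, and the matching counterexamples.

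Section II fixes notation and describes the limit paths of asynchronous FP. Section III presents the convergence theorem and its sharpness. Section IV concludes, and the appendix contains a probabilistic estimate and the counterexamples.

## II. Preliminaries

### A. Setup and Notation

Let $\Gamma$ be a finite game with players $1,\dots,n$. The actions of player $i$ are identified with the vertices of her simplex $\Delta_i$. Her utility $U_i$ is multilinear on $\Delta^n=\prod_i\Delta_i$. We write $BR_i(p_{-i})\subseteq\Delta_i$ for her set of best responses, $NE$ for the set of Nash equilibria, and $d$ for Euclidean distance.

The game is a *potential game* if there is a multilinear $\Phi$ whose changes under deviations by player $i$ are a fixed positive multiple of the changes in $U_i$. In a $2\times m$ game, player 1 has two actions. Such a game is *generic* if neither player is indifferent between two actions against a pure action of the opponent.

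We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ is bounded away from $0$ and $\infty$.

If $\rho$ has order $r<1$ and partial sums $L(t)$, then summing $\rho(t)\le\rho(s)\le c^{-1}(t/s)^r\rho(t)$ over $s\le t$ gives

$$c(1-r)\le t\rho(t)/L(t)\le1. \tag{3}$$

In particular $L(t)\to\infty$.

### B. Fictitious Play

Let $a_i(t)$ be the action of player $i$ in round $t$. Let $X_i(t)\in\{0,1\}$ indicate whether she *updates* in that round, with $X_i(1)=1$. Put

$$\ell_i(t)=\sum_{k\le t}X_i(k),\qquad C_i(t)=\sum_{k\le t}X_i(k)a_i(k),\qquad q_i(t)=\frac{C_i(t)}{\ell_i(t)}.$$

These sequences form an *asynchronous FP path* if $a_i(t)\in BR_i(q_{-i}(t-1))$ whenever $t\ge2$ and $X_i(t)=1$. Classical FP is the case $X_i\equiv1$.

**Theorem 1** ([11], [12], [9]). *Classical FP satisfies $d(q(t),NE)\to0$ in two-player zero-sum games, potential games and generic $2\times m$ games.*

A *clock* is an integer sequence $T(t)\to\infty$ with $T(1)=1$ and increments in $\{0,1\}$. The main example is $T(t)=t$. A path is *paced* by positive sequences $\bar\rho_i$, with partial sums $\bar L_i$, if there is one clock such that $\ell_i(t)\sim\bar L_i(T(t))$ for all $i$.

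The next lemma places each accumulation point of $q(t)$ on a continuous path, which we call a *limit path*.

**Lemma 1.** *Let an asynchronous FP path be paced by sequences $\bar\rho_i$ of orders $r_i<1$. Every sequence of rounds $t_k\to\infty$ has a subsequence for which there are functions $h_i:(0,\infty)\to(0,\infty)$ and a locally Lipschitz map $p:(0,\infty)\to\Delta^n$ with the following properties. Write $T_k=T(t_k)$, $\lambda_i(u)=\int_0^uh_i$ and $\xi_i=\lambda_ip_i$.*

*(i) $h_i$ satisfies (2) on $(0,\infty)$ with the same constants as $\bar\rho_i$. Moreover $\lambda_i(1)=1$ and $c(1-r_i)\le uh_i(u)/\lambda_i(u)\le1$.*

*(ii) If $T(s_k)/T_k\to u\in(0,\infty)$, then $q(s_k)\to p(u)$. If $\bar\rho_i$ is gradual, then also*
$$T_k\,\bar\rho_i(T(s_k))/\bar L_i(T(s_k))\to h_i(u)/\lambda_i(u).$$

*(iii) For almost every $u$, $\xi_i'=h_i\beta_i$ with $\beta_i(u)\in BR_i(p_{-i}(u))$. Equivalently, $p_i'=(h_i/\lambda_i)(\beta_i-p_i)$.*

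*Proof:* Let $h_i^k(u)=T_k\bar\rho_i(\lceil uT_k\rceil)/\bar L_i(T_k)$. These functions are nonincreasing. By (2) and (3),

$$c(1-r_i)\le h_i^k(1)\le1,\qquad h_i^k(u)\le c^{-1}\max\{1,u^{-r_i}\}.$$

By Helly's selection theorem they converge pointwise along a subsequence, and the limit $h_i$ inherits (2). For integers $J$ we have $\int_0^{J/T_k}h_i^k=\bar L_i(J)/\bar L_i(T_k)$. Dominated convergence therefore gives

$$\frac{\ell_i(s_k)}{\ell_i(t_k)}\sim\frac{\bar L_i(T(s_k))}{\bar L_i(T_k)}\to\lambda_i(u)\quad\text{whenever }T(s_k)/T_k\to u. \tag{4}$$

Taking $s_k=t_k$ shows that $\lambda_i(1)=1$, and integrating (2) completes (i). For a gradual sequence, terms with asymptotically equal indices are asymptotically equal. This gives the second claim in (ii).

Let $s_k(u)$ be the first round in which the clock equals $\lceil uT_k\rceil$. The coordinates of $C_i(s_k(u))/\ell_i(t_k)$ are nonnegative and nondecreasing in $u$, and their sum tends to $\lambda_i(u)$. Along a further subsequence this vector converges pointwise to some $\xi_i(u)$. Set $p_i=\xi_i/\lambda_i$.

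We always have $\|C_i(s)-C_i(s')\|_1=|\ell_i(s)-\ell_i(s')|$. Together with (4), this proves the first claim in (ii). It also gives $\|\xi_i(u)-\xi_i(u')\|_1=|\lambda_i(u)-\lambda_i(u')|$. Thus $\xi_i$ is locally Lipschitz, and $\xi_i'=h_i\beta_i$ with $\beta_i\in\Delta_i$ almost everywhere.

Suppose an action $a$ is not a best response to $p_{-i}(u)$ for any $u\in[u_1,u_2]$. For large $k$, it is then not a best response to $q_{-i}(s)$ for any $s\in[s_k(u_1),s_k(u_2)]$. Otherwise a subsequence of such rounds would contradict (ii) and the continuity of $U_i$. Hence the $a$-coordinate of $\xi_i$ is locally constant on the open set where $a$ is not a best response. This proves (iii). ∎

## III. Strong Convergence without Synchronization

We use the algorithm of [1] in the formulation of [2]. Let $\mathcal F_t$ be the history through round $t$. The initial actions and the constants $\rho_i(1)\in(0,1]$ are arbitrary.

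For $t\ge2$, player $i$ chooses a probability $\rho_i(t)$ and a pure action $b_i(t)\in BR_i(q_{-i}(t-1))$, both $\mathcal F_{t-1}$-measurable. She draws $X_i(t)$ with $\mathbb P(X_i(t)=1\mid\mathcal F_{t-1})=\rho_i(t)$. If $X_i(t)=1$ she plays $b_i(t)$, and otherwise she samples from $q_i(t-1)$. Her strategy in round $t$, given the past, is therefore

$$g_i(t)=\rho_i(t)b_i(t)+(1-\rho_i(t))q_i(t-1).$$

Strong convergence means that $d(g(t),NE)\to0$ almost surely (a.s.). When the schedules tend to zero, this is equivalent to $d(q(t),NE)\to0$ a.s. We write $L_i(t)=\sum_{k\le t}\rho_i(k)$.

### A. Main Result

**Theorem 2.** *Let $r_i\in[0,1)$. Suppose that, a.s., each $\rho_i$ tends to zero and has order $r_i$, with a constant that may depend on the sample path. Then $d(g(t),NE)\to0$ a.s., under any tie-breaking, in each of the following cases:*

*(a) $\Gamma$ is a potential game;*

*(b) $\Gamma$ is a two-player zero-sum game and $r_1+r_2<1$;*

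*(c) $\Gamma$ is a two-player zero-sum game and both schedules are gradual;*

*(d) $\Gamma$ is a generic $2\times m$ game, both schedules are gradual, and $2r_1+r_2\le2$.*

*More generally, provided $\rho_i(t)\to0$, the hypotheses on order and graduality may be imposed instead on any sequences $\bar\rho_i$ such that $L_i(t)\sim\bar L_i(T(t))$ for a common clock $T$. These sequences and the clock may be random.*

For example, $\rho_1(t)=t^{-1/4}$ and $\rho_2(t)=t^{-1/4}\exp(\frac14\sin\log t)$ are gradual of order $1/2$. They give convergence in all three classes, although neither $L_1/L_2$ nor the ratio of the mean step sizes $\rho_i/L_i$ has a limit.

*Proof:* We prove the general form. By Lemma 2 in the appendix, $\ell_i(t)\sim L_i(t)$ a.s., so almost every sample path is paced by the $\bar\rho_i$. Fix such a path. Every accumulation point of $q(t)$ equals $p(1)$ for some limit path $p$, so it suffices to show that $p(1)\in NE$. Identities involving derivatives below hold almost everywhere.

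*Case (a).* With $\gamma_i(t)=X_i(t)/\ell_i(t)$, we have

$$q_i(t)-q_i(t-1)=\gamma_i(t)\big(b_i(t)-q_i(t-1)\big).$$

In the multilinear expansion of $\Phi(q(t))-\Phi(q(t-1))$, the first-order terms are nonnegative and the remaining terms are $O(\sum_i\gamma_i(t)^2)$. Since $\sum_t\gamma_i(t)^2\le\pi^2/6$ and $\Phi$ is bounded, $\Phi(q(t))$ converges. Hence $\Phi$ is constant on each limit path, and

$$0=\frac{d}{du}\Phi(p)=\sum_i\frac{h_i}{\lambda_i}\big[\Phi(\beta_i,p_{-i})-\Phi(p)\big].$$

Each bracket is nonnegative, and vanishes only if $p_i\in BR_i(p_{-i})$. Thus $p(u)\in NE$ for almost every $u$, and by continuity for $u=1$.

*Cases (b) and (c).* Subtract a constant from the payoff matrix $A$ of player 1 so that the value of the game is zero. On a limit path define

$$F(u)=\max_{a\in\Delta_1}a^\top A\xi_2(u)\ge0,\qquad G(u)=-\min_{b\in\Delta_2}\xi_1(u)^\top Ab\ge0.$$

Both functions are locally Lipschitz. For almost every $u_0$, the nonnegative function $F(u)-\beta_1(u_0)^\top A\xi_2(u)$ vanishes and is differentiable at $u_0$, so its derivative there is zero. This gives $F'=h_2\beta_1^\top A\beta_2$. Likewise $G'=-h_1\beta_1^\top A\beta_2$. Therefore

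$$F'/h_2+G'/h_1=0. \tag{5}$$

In case (b), put $\omega=h_1h_2$ and $r=r_1+r_2$. In case (c), put $r=\max\{r_1,r_2\}$ and $\omega(u)=u^{-r}$. In both cases $r<1$, the functions $\omega/h_1$ and $\omega/h_2$ are nonincreasing, and $\omega(u)=O(u^{-r})$ as $u\to0$.

If $\varphi$ is nonincreasing and $f\ge0$ is Lipschitz on $[u,1]$, integration by parts gives $\varphi(1)f(1)-\varphi(u)f(u)\le\int_u^1\varphi f'$. Apply this to the two terms of

$$W=\frac{\omega}{h_2}F+\frac{\omega}{h_1}G.$$

By (5) the integrals cancel, so $W(1)\le W(u)$ for all $u<1$.

We have $F=O(\lambda_2)$ and $G=O(\lambda_1)$, and Lemma 1(i) gives $\lambda_i/h_i=O(u)$. Hence $W(u)=O(u^{1-r})\to0$ as $u\to0$. It follows that $F(1)=G(1)=0$, so both components of $p(1)$ are optimal.

*Case (d).* Label the actions of player 1 by $\pm1$, and describe her mixed strategy by its mean $x\in[-1,1]$. Put $D_j=\frac12[U_1(+1,j)-U_1(-1,j)]\ne0$, and let $z$ be the mean of $D_j$ under the strategy of player 2. The gain of player 1 from deviating to a best response is

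$$R=|z|-xz\ge0.$$

The payoffs to the actions of player 2 are distinct affine functions of $x$. So there is a finite set $B\supseteq\{-1,1\}$ outside which her best response $j(x)$ is unique and locally constant. Define $P(x)=\int_0^xD_{j(y)}\,dy$. This function is piecewise linear with nonzero slopes, so its level sets are finite.

*Step 1: an identity on limit paths.* Put

$$Z=\lambda_2z,\qquad S=\lambda_1\lambda_2R=\lambda_1|Z|-(\lambda_1x)Z,\qquad \Omega=\lambda_1^2h_2/h_1.$$

Let $\sigma$ be the mean of $\beta_1$. Then $(\lambda_1x)'=h_1\sigma$ and $\sigma Z=|Z|$. Also $|Z|'=\sigma Z'$, because both derivatives vanish almost everywhere on $\{Z=0\}$. Differentiating $S$ gives

$$S'=\lambda_1(\sigma-x)Z'=(\lambda_1^2/h_1)\,x'Z'.$$

Where $x\notin B$ we have $Z'=h_2D_{j(x)}$. Almost everywhere on $\{x\in B\}$ we have $x'=(P\circ x)'=0$. Thus $S'=\Omega\,(P\circ x)'$.

Graduality makes $h_i$, and hence $\Omega$, locally Lipschitz. We conclude that

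$$V:=P(x)-\frac S\Omega=P(x)-\frac{h_1/\lambda_1}{h_2/\lambda_2}R\qquad\text{satisfies}\qquad V'=\frac{S\,\Omega'}{\Omega^2}. \tag{6}$$

*Step 2: $\Omega$ is strictly increasing.* Put $e_i=-uh_i'/h_i\in[0,r_i]$ and $\alpha=uh_1/\lambda_1\ge1-r_1$. Then

$$u\Omega'/\Omega=2\alpha+e_1-e_2\ge2-2r_1-r_2\ge0.$$

Suppose $\Omega$ were constant on an interval. Then $2r_1+r_2=2$, and $\alpha=1-r_1$ and $e_1=0$ on that interval. The identity $u\alpha'/\alpha=1-e_1-\alpha$ would force $r_1=0$, and so $r_2=2$. This is impossible.

By (6), $V$ is nondecreasing. We also claim that

$$V\text{ constant on an interval }I\ \Longrightarrow\ R=0\text{ and }x\text{ equals a fixed point of }B\text{ on }I. \tag{7}$$

Indeed, $S\Omega'=0$ on $I$. Since $S$ is continuous and $\Omega$ is strictly increasing, $S=0$ on $I$. So $P(x)$ is constant on $I$, and hence so is $x$. If $x\notin B$, then $|x|<1$, and $R=0$ forces $Z=0$ on $I$. This contradicts $Z'=h_2D_{j(x)}\ne0$, and proves (7).

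*Step 3: return to the discrete path.* Let $x(t)$ and $R(t)$ be the values of $x$ and $R$ at $q(t)$, and put

$$\hat V(t)=P(x(t))-\frac{\bar\rho_1/\bar L_1}{\bar\rho_2/\bar L_2}(T(t))\,R(t).$$

This sequence is bounded by (3). By Lemma 1(ii), $\hat V(s_k)\to V(u)$ whenever $T(s_k)/T_k\to u\in(0,\infty)$.

Suppose $\hat V$ does not converge. Choose $v<v'$ strictly between its lower and upper limits, with $v\notin P(B)$. There are rounds $s_k<t_k$, with $s_k\to\infty$, such that

$$\hat V(s_k)\ge v',\qquad \hat V>v\text{ on }[s_k,t_k),\qquad\hat V(t_k)\le v.$$

Take a limit path along $t_k$, and pass to a subsequence with $T(s_k)/T_k\to u_0\in[0,1]$. Both $\hat V(t_k-1)$ and $\hat V(t_k)$ tend to $V(1)$, so $V(1)=v$. Since $\hat V(s_k)\ge v'$, we must have $u_0<1$.

For $u\in(u_0,1)$, the rounds with clock value $\lceil uT_k\rceil$ eventually lie in $(s_k,t_k)$, so $V(u)\ge v$. By monotonicity, $V=v$ on $(u_0,1]$. Then (7) gives $v\in P(B)$, a contradiction.

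Hence $\hat V$ converges, and $V$ is constant on every limit path. By (7), $R=0$ and $x$ is constant on $(0,\infty)$. The first fact says that $p_1(1)$ is a best response. The second shows that $p_2(1)=\int_0^1h_2\beta_2$ is an average of best responses to $p_1(1)$. Thus $p(1)\in NE$. ∎

**Corollary 1.** *In all three classes of games, strong convergence holds if*

*(i) the schedules are vanishing, nonsummable and satisfy (1), as in [2]; or*

*(ii) $\rho_i(t)=t^{-r_i}$ with arbitrary, possibly different, exponents $r_i\in(0,1)$.*

*Proof:* For (i), take $\bar\rho_i\equiv1$ and $T(t)=\lceil L_1(t)\rceil$.

For (ii), let $a=1-\min_ir_i$ and $\bar r_i=1-(1-r_i)/a\in[0,1)$. Take $T(t)=\lceil t^a\rceil$ and $\bar\rho_i(k)=k^{-\bar r_i}/a$. These sequences are gradual, and $\bar L_i(T(t))\sim t^{1-r_i}/(1-r_i)\sim L_i(t)$. One of the $\bar r_i$ is zero, so with two players $2\bar r_1+\bar r_2<2$. ∎

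### B. Sharpness

None of the numerical conditions in cases (b)–(d) can be weakened.

**Theorem 3.** *Let $r_1,r_2\in(0,1)$. Strong convergence fails in each of the following situations, with vanishing schedules and with $X_1(t),X_2(t)$ independent given the past.*

*(a) If $r_1+r_2\ge1$, there are history-dependent schedules of orders $r_1,r_2$ under which convergence in matching pennies fails a.s.*

*(b) If $r\in(1/2,1)$ and $\varepsilon\in(0,1)$, there are deterministic nonincreasing schedules with $(1-\varepsilon)t^{-r}\le\rho_i(t)\le t^{-r}$ under which convergence in matching pennies fails with positive probability.*

*(c) Under the gradual schedules $\rho_1(t)=t^{-r_1}$ and $\rho_2(t)=1/t$, convergence in matching pennies fails a.s.*

*(d) There are a generic $2\times4$ game and history-dependent schedules of orders $r_1,r_2$ under which convergence fails with positive probability. If $2r_1+r_2>2$, the schedules can be chosen gradual.*

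The proof is in Section V-B. Part (b) shows that (1) cannot simply be relaxed to a ratio close to one. It also gives a meaning to the exponent $1/2$ in [1], which [2] had shown to be unnecessary for synchronized players. Below $1/2$, zero-sum convergence survives every monotone perturbation of $t^{-r}$ by bounded factors. Above $1/2$, arbitrarily small relative perturbations can destroy it.

## IV. Conclusions

Players need not coordinate their updates in order to learn mixed equilibria in the strong sense. It is enough that each limits how quickly her own probability of best responding falls. For history-dependent schedules with orders in $(0,1)$, Theorems 2 and 3 give the exact limits in each of the three classes of games.

Some boundary questions are not settled here. We do not know whether order exactly $1$ suffices in potential games. For deterministic schedules, we do not know what happens at order exactly $1/2$ in zero-sum games, or whether the $2\times m$ threshold is still $2/3$.

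## V. Appendix

### A. Intermediate Results

The following is a quantitative form of Lévy's conditional Borel–Cantelli lemma.

**Lemma 2.** *Almost surely, $\ell_i(t)\sim L_i(t)$ if either tends to infinity. For all $t_0\ge1$ and $\delta>0$,*

$$\mathbb P\Big(\Big|\sum_{t_0<k\le t}(X_i(k)-\rho_i(k))\Big|>\delta L_i(t)\text{ for some }t\ \Big|\ \mathcal F_{t_0}\Big)\le\frac4{\delta^2L_i(t_0)}.$$

*Proof:* The process $Y_t=\sum_{t_0<k\le t}(X_i(k)-\rho_i(k))/L_i(k)$ is a martingale. Its conditional variances sum to at most $\sum_{k>t_0}\rho_i(k)/L_i(k)^2\le1/L_i(t_0)$. Summation by parts bounds the sum in the statement by $2L_i(t)\sup_s|Y_s|$, so Doob's inequality gives the estimate.

Moreover, $Y_t$ converges a.s. If $L_i$ is bounded, this forces $\ell_i$ to be bounded. Otherwise Kronecker's lemma gives $\ell_i\sim L_i$. ∎

### B. Proof of Theorem 3

Unless stated otherwise, an indifferent player keeps her previous $b_i$.

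In matching pennies the actions are $\pm1$ and $U_1=-U_2=a_1a_2$. Start from $a(1)=(1,1)$, and let $Z_i(t)$ be the sum of the actions of player $i$ over her updates. Convergence is equivalent to $Z_i(t)/\ell_i(t)\to0$ for both players.

The best responses are $\operatorname{sign}Z_2$ for player 1 and $-\operatorname{sign}Z_1$ for player 2. So at any time one player is *inbound*, meaning that her updates move her $Z_i$ toward and through zero. The other is *outbound*, meaning that her updates move her $Z_j$ away from zero. The roles are exchanged when the inbound coordinate reaches absolute value $1$ on the opposite side.

***Part (a).*** A schedule of a given order also has every larger order, so we may assume $r_1+r_2=1$. Start with $\rho_1=\rho_2=1$. Each time the best response of player $i$ changes, so that she becomes inbound, she multiplies $\rho_i$ by $2^{-r_i}$. This resembles Kesten's step-size rule [17].

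Let $t_0=1$, and let $t_1<t_2<\cdots$ be the rounds in which roles are exchanged. Call $(t_k,t_{k+1}]$ phase $k$. In this phase, let $i=i(k)$ be inbound and $j=j(k)$ outbound. The rates $\rho_1^{(k)},\rho_2^{(k)}$ used in phase $k$ are deterministic, with $\rho_l^{(k)}\asymp2^{-r_lk/2}$ for $l=1,2$.

Player $i$ makes $n_k=|Z_i(t_k)|+1$ updates in phase $k$, and player $j$ makes $n_{k+1}-2$. Given $\mathcal F_{t_k}$, the latter number is a sum of $n_k$ independent variables. Each counts the updates of $j$ during one geometric waiting time of $i$, so it has mean $\nu=\rho_j^{(k)}/\rho_i^{(k)}$ and variance at most $\nu+\nu^2$.

Put $M_k=n_k\rho_{j(k)}^{(k)}$ and $\sigma_k=\rho_1^{(k)}+\rho_2^{(k)}$. Since $M_{k+1}=n_{k+1}\rho_{i(k)}^{(k)}$, we get

$$\mathbb E[M_{k+1}\mid\mathcal F_{t_k}]=M_k+2\rho_{i(k)}^{(k)},\qquad \operatorname{Var}(M_{k+1}\mid\mathcal F_{t_k})\le\sigma_kM_k.$$

The drift is deterministic, and $\sum_{l\ge k}\sigma_l\le K\sigma_k$ for a constant $K$. Hence $M_k$ converges a.s. and in $L^2$ to some $M_\infty\ge0$. Writing $m_k=\mathbb E[M_\infty\mid\mathcal F_{t_k}]$, we have $m_k\ge\sigma_k$ and

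$$\operatorname{Var}(M_\infty\mid\mathcal F_{t_k})\le K\sigma_km_k\le Km_k^2.$$

By Cauchy–Schwarz, $\mathbb P(M_\infty>0\mid\mathcal F_{t_k})\ge1/(1+K)$ for every $k$. Lévy's zero–one law then gives $M_\infty>0$ a.s.

Thus $n_k\asymp1/\rho_{j(k)}^{(k)}$, which grows geometrically along each parity of $k$. Player $i(k)$ makes $2n_k-2$ updates in phases $k-1$ and $k$ together, so $\ell_{i(k)}(t_{k+1})\asymp n_k$. Therefore $|Z_{i(k)}(t_k)|/\ell_{i(k)}(t_k)$ is bounded away from zero, and convergence fails.

It remains to check the orders. Lemma 2 gives $(t_{k+1}-t_k)\rho_{i(k)}^{(k)}=n_k+o(n_k)$, so

$$t_{k+1}-t_k\asymp\frac1{\rho_1^{(k)}\rho_2^{(k)}}\asymp2^{k/2}.$$

Hence $t_k\asymp2^{k/2}$ and $\rho_l(t)\asymp t^{-r_l}$. Being nonincreasing, $\rho_l$ has order $r_l$.

***Part (b).*** Choose $\Lambda>1$ with $\Lambda^{-2r}\ge1-\varepsilon$, and put $\mu=\Lambda^{2r}\in(\Lambda,\Lambda^2)$. Call $(\Lambda^k,\Lambda^{k+1}]$ block $k$. Let $i(k)$ alternate between the players, and let $j(k)$ be the other player. Set $\rho_1(1)=\rho_2(1)=1$, and in block $k$ set

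$$\rho_{i(k)}=\Lambda^{-r(k+1)},\qquad\rho_{j(k)}=\Lambda^{-r(k+2)}.$$

These schedules are nonincreasing and satisfy the stated bounds. At the end of block $k$, the rate of $i(k)$ is divided by $\mu$ and the other rate is unchanged.

Suppose $i=i(k)$ is inbound at the start of block $k$. Describe the state by $v=|Z_i|/(\Lambda^k\rho_i)$ and $y=|Z_j|/(\Lambda^k\rho_j)$. If update counts equaled their means and rounding were ignored, the roles would be exchanged after $v\Lambda^k$ rounds. The next block would then start at

$$\Psi(v,y)=\Big(\frac{y+2v-(\Lambda-1)}\Lambda,\ \frac{\mu(\Lambda-1-v)}\Lambda\Big).$$

This description holds on the open set where $0<v<\Lambda-1$, $y>0$ and the first coordinate of $\Psi$ is positive. The affine map $\Psi$ has a fixed point with

$$v^*=\frac{(\Lambda-1)(\mu-\Lambda)}{(\mu-\Lambda)+\Lambda(\Lambda-1)}\in(0,\Lambda-1),$$

so the fixed point lies in that set. The eigenvalues of the linear part are $(1\pm\sqrt{1-\mu})/\Lambda$, of modulus $\sqrt\mu/\Lambda<1$. Hence $\Psi$ is a contraction in a suitable norm. Fix a small closed ball $\mathcal B$ in this norm, centered at the fixed point and contained in the open set.

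Apply Lemma 2 at $t_0=\lfloor\Lambda^{k_0}\rfloor$. For large $k_0$, with conditional probability at least $1/2$, the update count of each player $l$ over every interval within every block $k\ge k_0$ differs from its mean by $O(\delta\Lambda^k\rho_l)$. Rounding errors are of smaller order.

On this event, a block starting at $(v,y)\in\mathcal B$ has exactly one exchange, after $(v+O(\delta))\Lambda^k$ rounds. The next block starts at $\Psi(v,y)+O(\delta)$. For small $\delta$ the state therefore never leaves $\mathcal B$. Since $\ell_l(t)\asymp t\rho_l(t)$ a.s., convergence fails.

Finally, $\mathcal B$ is reached at time $t_0$ with positive probability. Write $i=i(k_0)$ and $j=j(k_0)$. Let $i$ alone update until she is outbound with the desired value of $|Z_i|$. Then let $j$ alone update until she is outbound with the desired value of $|Z_j|$. Let no one else update through round $t_0$. This needs only $O(t_0^{1-r})$ updates, and every finite pattern of updates has positive probability.

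***Part (c).*** Player 2 makes no update in $(2^k,2^{k+1}]$ with probability $1/2$, independently over $k$. So this happens infinitely often a.s. In such an interval $b_1$ is constant, while $\ell_1$ grows by a factor tending to $2^{1-r_1}>1$. Hence $Z_1/\ell_1$ cannot tend to zero.

***Part (d).*** Let $w\in(0,1/3)$ and $M>0$ be constants to be chosen. Player 1 has actions $\pm1$ with mean $x$, and her payoff against column $j$ is $xD_j$. The game is as follows.

| Column $j$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $D_j$ | $1$ | $M$ | $-M$ | $-1$ |
| Payoff of player 2 | $-2x-w$ | $-x$ | $x$ | $2x-w$ |
| Best response for $x$ in | $[-1,-w]$ | $[-w,0]$ | $[0,w]$ | $[w,1]$ |

The game is generic, and every equilibrium has $x=0$. Player 2 breaks ties at $\pm w$ in favor of columns 2 and 3. Let $x(t)$ be the mean of $q_1(t)$, and let $Z(t)$ be the sum of $D_j$ over the updates of player 2. The best response of player 1 is $\operatorname{sign}Z$.

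Put $\rho_i(t)=t^{-r_i}$ up to a large round $t_0$. Afterwards use one of two rules.

- *Gradual rule, for $2r_1+r_2>2$.* Fix $\eta\in(0,r_1)$ with $r_2-\eta>2(1-r_1)$. Keep $\rho_2(t)=t^{-r_2}$. Set $\rho_1(t+1)=\rho_1(t)(t/(t+1))^{e}$, where $e=\eta$ if $|x(t)|\le w$ and $e=r_1$ otherwise.
- *Jump rule, for any $r_1,r_2$.* Keep $\rho_1(t)=t^{-r_1}$. If $x(t-1)\ne0$ and $x(t-1)x(t)\le0$, set $\rho_2(t+1)=\frac12(t+1)^{-r_2}$. Otherwise set $\rho_2(t+1)=\min\{\rho_2(t),(t+1)^{-r_2}\}$.

Both rules give vanishing schedules of orders $r_1,r_2$, with $c=1$ and $c=1/2$ respectively. For a small $\delta\le1/3$, we work on the event

$$|\ell_i(t)-L_i(t)|\le\delta L_i(t)\qquad(t\ge t_0,\ i=1,2). \tag{8}$$

Call a round $s>t_0$ an *entry* if $|x(s)|\le w<|x(s-1)|$, $x(s-1)Z(s)<0$, and

$$\rho_2(s)=s^{-r_2},\qquad\big|s\rho_i(s)/L_i(s)-(1-r_i)\big|\le\delta\quad(i=1,2). \tag{9}$$

There is $K=K(\delta)$ such that, for large $t_0$, (9) holds whenever $s\ge Kt_0$ and $|x|>w$ throughout $[s/K,s)$. Indeed, from some round $s_1=O(s/K)$ until $s$, the schedule $\rho_1$ is then proportional to $t^{-r_1}$, and $\rho_2=t^{-r_2}$. By (3), the earlier rounds contribute only $O(K^{r_i-1})\,s\rho_i(s)$ to $L_i(s)$.

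We show that each entry is followed by another, and that a first entry occurs with positive probability.

*Crossing the band $|x|\le w$.* Let $s$ be an entry. By symmetry, assume $x(s-1)<-w$ and $Z(s)>0$. Below, $o(1)$ denotes terms that vanish as $\delta\to0$ and $t_0\to\infty$, uniformly in $s$ and $M$.

Let $s'$ be the first round after $s$ with $x\ge0$. Let $s''$ be the first round after $s'$ with $x>w$ or $Z\le0$. Through round $s''$, every update of player 1 is $+1$, so $\ell_1(1-x)$ is constant. Hence

$$\frac{\ell_1(s')}{\ell_1(s)}=1+w+o(1),\qquad\frac{\ell_1(s'')}{\ell_1(s)}\le1+\frac{2w}{1-w}+o(1).$$

For $t\in[s,s'']$, write $\ell_1(t)=(1+y)\ell_1(s)$. Summing the schedules and using (8) and (9) gives $\ell_2(t)=(\psi(y)+o(1))\ell_2(s)$ for an increasing function $\psi$. Under the gradual rule, $\rho_1(t)=\rho_1(s)(s/t)^\eta$, and

$$\psi(y)=\Big(1+\frac{1-\eta}{1-r_1}\,y\Big)^{(1-r_2)/(1-\eta)}.$$

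Under the jump rule, take $w$ small enough that $\rho_2$ is constant on $(s',s'']$. With $\tau(y)=(1+y)^{1/(1-r_1)}$,

$$\psi(y)=\begin{cases}\tau(y)^{1-r_2},&y\le w,\\ \psi(w)+\frac12(1-r_2)\tau(w)^{-r_2}\big(\tau(y)-\tau(w)\big),&w\le y\le3w.\end{cases}$$

Each update of player 2 in $(s,s']$ adds $M$ to $Z$, and each one in $(s',s'']$ subtracts at most $M$. Therefore

$$Z(s'')\ge(\gamma+o(1))M\ell_2(s),\qquad\gamma=2\psi(w)-1-\psi\Big(\frac{2w}{1-w}\Big).$$

With $\theta=(1-r_2)/(1-r_1)$, Taylor expansion gives

$$\gamma=\theta\Big(\frac{r_2-\eta}{1-r_1}-2\Big)w^2+O(w^3)\qquad\text{and}\qquad\gamma=\frac{\theta w}2+O(w^2)$$

under the gradual and jump rules respectively.

Fix $w$ so small that $\gamma>0$ and $\psi(3w)<2$. Then fix $\delta$ so small that, for large $t_0$,

$$Z(s'')\ge\gamma M\ell_2(s)/2\ge\gamma M\ell_2(s'')/4.$$

In particular $Z(s'')>0$, so $x(s'')>w$.

*Returning to the band.* After round $s''$, each update of player 2 lowers $Z$ by one, and the best response of player 1 remains $+1$ until $Z<0$. By then $\ell_2$ has grown by a factor of at least $\gamma M/4$. By (8), $L_2$ has grown by a factor of at least $\gamma M/8$. The same is true of $t$, because $L_2(t)/t$ is nonincreasing.

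From that point $Z$ stays negative and $x$ decreases until it reenters the band. If $M\ge8K/\gamma$, then (9) holds in the round of reentry, which is therefore an entry.

*The first entry.* Start with action $-1$ and column 1. Let player 2 alone update until $\ell_2=\lfloor L_2(t_0)\rfloor$. Then let player 1 alone update until $\ell_1=\lfloor L_1(t_0)\rfloor$, with no further updates through round $t_0$. For large $t_0$ this pattern is feasible and has positive probability. It gives $x(t_0)>w$ and $Z(t_0)>0$.

Given this pattern, Lemma 2 shows that (8) has positive conditional probability when $t_0$ is large. The schedules remain equal to $t^{-r_i}$ until the first return to the band, so that return is an entry. By induction there are infinitely many entries. Thus $|x(t)|>w$ infinitely often, and convergence fails. ∎
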